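# Minimal ϵ-Optimal Stopping Time under the Optimistic Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic assumption of Murthy, Bhandari and Pal says that the strings within Hamming distance $d$ of the optimum are fitter than all other strings. This article studies the least ϵ-optimal stopping time that the assumption permits when the operators and the memory of the algorithm are unrestricted. The strings have length $L$, the radius $d=\lfloor\theta L\rfloor$ is known, $0<\theta<1/2$ and $0<\epsilon<1$ are fixed, and one initial string lies within distance $d$ of the optimum. For population sizes $M\ge L\log^C L$, where $C$ is a constant, the least stopping time is shown to be $\Theta(\log(2+\log L/\log(M/L)))$. For smaller $M$ it is $L/M$ up to a polylogarithmic factor. Thus nearly linearly many evaluations suffice, but they must be spread over order $\log\log L$ iterations. Stopping after two iterations takes a population of size $L^{3/2}$, up to logarithmic factors.

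## 1. Introduction

A genetic algorithm with elitist model (EGA) converges to an optimal string [2, 3], but its user has to decide when to stop. Bounds on the number of iterations that hold for all fitness functions are given in [1, 4, 5]. They are exponential in the string length $L$. A criterion based on the variance of the best fitness values is studied in [6].

Murthy, Bhandari and Pal [1] call $N$ an ϵ-optimal stopping time if the expected best fitness after $N$ iterations is at least $1-\epsilon$ times the maximum. To improve on exhaustive search, they introduce an *optimistic assumption*: every string in the Hamming ball of radius $d$ about the optimum is fitter than every string outside it. For an EGA with population size $M$ started in this ball, they give the stopping time

$$N_{op}=\frac{\log\epsilon}{M\log\left(1-(d/L)^d(1-d/L)^{L-d}\right)}.$$

This is still exponential when $d$ is proportional to $L$. They also observe that $MN_{op}$ does not depend on $M$, and they ask for a treatment that takes the other operators into account.

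We ask how early the assumption allows *any* algorithm to stop, and whether population size and iterations can then still be exchanged at a fixed product.

This is a question of black-box complexity in the sense of Droste, Jansen and Wegener [7]. If *every* ball about the optimum is fitter than its complement, one obtains the sphere-separated landscapes of Wilson [8]. These are strictly monotone up to translation, and can be optimized with $O(L)$ comparisons (see [9]). For jump functions, the best fixed mutation rate gives a running time of the same form as $MN_{op}$ [10], while other operators give polynomial time [11]. There the form of the function is known. Lehre and Sudholt [12] obtain tight trade-offs between population size and iterations for unary unbiased operators. Xu et al. [13] learn classifiers from comparisons, but they use label queries to locate the class boundary.

Under the optimistic assumption only one level set has any structure, and the algorithm is not told which one. The other level sets may imitate balls with wrong centres. We know of no earlier subexponential upper bound for this class, and of no lower bound for unrestricted algorithms beyond counting.

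For known $d=\lfloor\theta L\rfloor$ and a start inside the ball, we determine the least stopping time up to a constant factor when $M\ge L\log^C L$, and up to a polylogarithmic factor otherwise. The product of population size and stopping time is nearly linear in $L$ when order $\log\log L$ iterations are allowed. It is about $L^{3/2}$ when two are allowed.

Several ideas are borrowed. The form of the answer, and the plan of spending more on each candidate as candidates are eliminated, go back to Valiant's work on parallel maximum finding [14]. Prabhu and Woodruff [15] prove a $\log\log$ round lower bound for a different search problem on the hypercube, also with layered instances. Our duels are in the spirit of Scheffé tournaments [16], and voting on bits has been studied as an evolutionary operator in [17].

Section 2 gives the definitions and the main theorem. The lower bounds are proved in section 3. Section 4 describes the operators, and section 5 combines them into an algorithm with a matching stopping time.

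## 2. Optimistic Functions and Stopping Times

### 2.1. Definitions

Fix $0<\theta<1/2$ and $0<\epsilon<1$. Put $d=\lfloor\theta L\rfloor$ and $\gamma=1-2\theta$. We write $D$ for Hamming distance and $|u|$ for the number of ones in $u$. Logarithms are natural, $L$ is sufficiently large, and implied constants may depend on $\theta$ and $\epsilon$. The notation $\tilde O$ hides a fixed power of $\log L$. A probability is *negligible* if it is $L^{-\omega(1)}$.

**Definition 1.** A function $f:\{0,1\}^L\to(0,\infty)$ is *optimistic* if it has a unique optimal string $z$, and every string of $B=\{u:D(u,z)\le d\}$ is strictly fitter than every string outside $B$.

**Definition 2.** A *scheme* with population size $M$ is a randomized algorithm that knows $L$ and $d$. It receives $M$ evaluated strings, at least one of which lies in $B$. In each iteration it chooses at most $M$ strings, using everything seen in earlier iterations, and then receives their fitness values.

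An EGA is a scheme, whatever its selection, crossover and mutation operators are.

**Definition 3.** Let $F^{(N)}$ be the best fitness seen by the end of iteration $N$. An integer $N\ge1$ is an *ϵ-optimal stopping time* of a scheme if $\mathbb E F^{(N)}\ge(1-\epsilon)f(z)$ for every optimistic $f$ and every permitted initial population. The least such $N$ over all schemes with population size $M$ is denoted by $N^*(M)$.

**Note:** The fittest initial string lies in $B$, and a scheme may replace the others by copies of it. One iteration can also be split into several smaller ones. Hence

$$N^*(M')\le N^*(M)\le\lceil M'/M\rceil\,N^*(M')\qquad(M\le M').\tag{1}$$

### 2.2. The main result

**Theorem 1.** *There is a constant $C$ such that the following hold for all sufficiently large $L$.*

*(a) If $M\ge L\log^C L$, then*
$$N^*(M)=\Theta\left(\log\left(2+\frac{\log L}{\log(M/L)}\right)\right).$$

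*(b) If $M\le L\log^C L$, then $N^*(M)=\Omega(L/M+\log\log L)$ and $N^*(M)\le(L/M)\log^{C+1}L$.*

*(c) The least $M$ with $N^*(M)\le2$ lies between $L^{3/2}/(2\log^2L)$ and $O(L^{3/2}\log L)$.*

## 3. Lower Bounds for the Stopping Time

In this section the initial population consists of copies of the zero string. We begin with the usual counting argument [7].

**Lemma 1.** $M\,N^*(M)=\Omega(L)$.

**Proof:** Choose $z$ uniformly among the strings of weight $d$. Let $f$ equal $L$ at $z$, equal $2$ on the rest of $B$, and equal $1$ elsewhere. Fix the random choices of the scheme. Until $z$ is evaluated each answer has two possible values, so $N$ iterations succeed for at most $2^{MN}$ choices of $z$. An ϵ-optimal stopping time therefore satisfies $2^{MN}/\binom Ld+2/L\ge1-\epsilon$. □

For the bound on iterations we hide $B$ among many random balls. The balls appear to be nested until the scheme has learnt enough about their centres to find strings that contradict the nesting. We arrange that the contradictions available in one iteration eliminate only some of the false balls.

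**Theorem 2.** *Let $N\ge2$ and $\lambda=\max(1,M/L)$. If $L$ is sufficiently large and*
$$(2\lambda\log L)^{3^{N-1}-1}\le L/\log^2L,$$
*then $N^*(M)>N$.*

**Proof:** Let $\mu$ be a power of two in $[\lambda\log L,2\lambda\log L)$. Put $K_{N-1}=1$ and $K_{t-1}=\mu K_t^3$. Then

$$K:=K_0=\mu^{(3^{N-1}-1)/2}\le\sqrt L/\log L.$$

In particular, $N=O(\log\log L)$ and $M\le L^{3/2}$.

*The balls.* For $0\le j<K$ put

$$\kappa_j=\frac d2+\frac{jd}{4K},\qquad p_j=\frac{d-\kappa_j}{L-2\kappa_j}\in\left[\frac d{4L},\theta\right].$$

Let the strings $z_j$ be independent, the bits of $z_j$ being independent with mean $p_j$. Let $B_j$ be the ball of radius $d$ about $z_j$. For fixed $u$, the mean of $D(u,z_j)$ is

$$E_j(u)=p_jL+(1-2p_j)|u|=d+(1-2p_j)(|u|-\kappa_j).\tag{2}$$

Choose an index $J$ uniformly and independently, and let $I_t=\{j:j\equiv J\pmod{K/K_t}\}$. Thus $|I_t|=K_t$ and $I_0\supset\dots\supset I_{N-1}=\{J\}$. Put $I_N=\emptyset$.

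*The function.* Set $h_N(u)=K$. For $t=N-1,\dots,0$, let $h_t(u)$ be the least $j\in I_t$ such that

$$u\in B_j,\qquad j<h_{t+1}(u),\qquad [j,h_{t+1}(u))\cap I_{t+1}=\emptyset.$$

If there is none, let $h_t(u)=h_{t+1}(u)$. Define $f(z_J)=L$, and $f(u)=K+1-h_0(u)$ for $u\ne z_J$. We have $h_0(u)\le J$ exactly when $u\in B_J$, so $f$ is optimistic with optimum $z_J$. The definition also gives two further facts.

(i) If $\{j\in I_t:u\in B_j\}$ is an upper segment of $I_t$, then $h_t(u)$ is its least element, or $K$ if it is empty. This follows by downward induction on $t$, since an upper segment of $I_t$ restricts to one of $I_{t+1}$.

(ii) The value $h_0(u)$ can be computed from $u$, $h_t(u)$, the sets $I_0,\dots,I_t$, and the strings $z_j$ with $j\notin I_t$.

Put $G_t=\gamma d/(8K_t)$. Call $u$ *$t$-exceptional for $j$* if $|D(u,z_j)-E_j(u)|\ge G_t$. The string $z_j$ is $t$-exceptional for $j$, since $E_j\ge d/4$. For fixed $u$, Hoeffding's inequality bounds the probability of being $t$-exceptional for $j$ by $2e^{-2b_t}$, where

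$$b_t=G_t^2/L=\Theta(L/K_t^2)=\Omega(\log^2L).$$

Except with negligible probability, the zero string is therefore $0$-exceptional for no $j$. It then lies in every $B_j$ and has fitness $K+1$.

Let $j_t(u)$ be the index $j\in I_t$ with $\kappa_j$ nearest to $|u|$, ties going to the smaller index. Every other $j\in I_t$ has $\big||u|-\kappa_j\big|\ge d/(8K_t)$. Suppose $u$ is $t$-exceptional for no $j\in I_t$. By (2),

$$u\notin B_j\ \text{ for } j<j_t(u),\qquad u\in B_j\ \text{ for } j>j_t(u)\qquad(j\in I_t).\tag{3}$$

*An ideal run.* Start the scheme with the initial fitness $K+1$. In iteration $t+1$, answer a string $u$ as follows. Look up whether $u\in B_{j_t(u)}$, and *charge* this bit to the index $j_t(u)$. Then assume (3), compute $h_0(u)$ by (i) and (ii), and return $K+1-h_0(u)$. We bound the probabilities of two events in this run.

First, call $j$ *$t$-heavy* if more than $b_t$ bits are charged to it in iterations $1,\dots,t$. No index is $0$-heavy. For $t\ge1$ there are at most $NM/b_t$ such indices. They are determined by the scheme's random choices, the strings $z_j$ and the sets $I_0,\dots,I_{t-1}$. Given these, each element of $I_{t-1}$ lies in $I_t$ with probability $K_t/K_{t-1}$. So $I_t$ contains a $t$-heavy index with probability at most

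$$\frac{NM}{b_t}\cdot\frac{K_t}{K_{t-1}}=O\left(\frac{NM}{L\mu}\right)=O\left(\frac N{\log L}\right).$$

The sum over $t$ is $o(1)$.

Second, fix $J$, $t$ and $j\in I_t$, together with the scheme's random choices and all $z_i$ with $i\ne j$. The first $t$ iterations depend on $z_j$ only through the bits charged to $j$. If $j$ is not $t$-heavy, these form one of at most $2^{b_t+1}$ sequences. The strings of iteration $t+1$ then belong to a set of size at most $M2^{b_t+1}$ that does not depend on $z_j$. This set contains a string that is $t$-exceptional for $j$ with probability at most $4Me^{-b_t}$. The sum over $t$ and $j$ is negligible.

Thus, with probability $1-o(1)$, for every $t$ no string of iteration $t+1$ is $t$-exceptional for any $j\in I_t$. In that case (3) always holds and $z_J$ is never evaluated, so the ideal run coincides with the real one. Condition on the event $0\in B_J$, whose complement is negligible. By averaging, some optimistic $f$ with a permitted initial population has

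$$\mathbb EF^{(N)}/f(z)\le o(1)+(K+1)/L<1-\epsilon.\qquad\square$$

## 4. Operators

Suppose a *reference string* in $B$ is known. By translation we take it to be the zero string. Put

$$r=|z|\le d,\qquad m=1-\frac{2r}L,\qquad \xi_i=\frac{1-2z_i}{m},\qquad\kappa=\frac{d-r}{m}.$$

Then $\gamma\le m\le1$, $\sum_i\xi_i=L$ and $d-r\le\kappa\le d$. The vector $\xi$ lies in the cube $\mathcal C=[-1/\gamma,1/\gamma]^L$. Moreover,

$$D(u,z)-d=m(\langle u,\xi\rangle-\kappa),\qquad\text{so}\qquad u\in B\iff\langle u,\xi\rangle\le\kappa.\tag{4}$$

Thus about $\kappa$ random bit flips take the reference string to the boundary of $B$. Neither $\kappa$ nor $\xi$ is known to the scheme.

### 4.1. Voting

**Lemma 2.** *Let an integer $c\ge0$ and a number $s\in[1,c+1]$ be given, with $\min(r,c)\le s$ and $|\kappa-c|\le2\sqrt s$. Then two iterations of $O(Ls\log L/(c+1))$ strings evaluate $z$ with probability $1-O(1/L)$.*

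**Proof:** We evaluate the reference string too, so assume $r\ge1$. Let $h=\lceil A\sqrt s\rceil$ for a large constant $A$. Let $W$ be the set of integers in $[\max(1,c-h),c+h]$. Its elements are $\Theta(c+1)$ and at most $3L/4$. Draw $u$ by choosing its weight uniformly from $W$ and then choosing a uniform string of that weight.

The number $q_i=\Pr(u\in B,\ u_i=1)$ depends only on $z_i$. Take $i$ and $l$ with $z_i=1$ and $z_l=0$. Changing $(u_i,u_l)$ from $(1,0)$ to $(0,1)$ increases $D(u,z)$ by two. Hence

$$q_i-q_l=\Pr\big(u_i=1,\ u_l=0,\ D(u,z)\in\{d-1,d\}\big).$$

Given any weight $j\in W$, the event $(u_i,u_l)=(1,0)$ has probability $\Omega((c+1)/L)$. Given this event too, $u$ is distributed as $w_j$ in the following chain: $w_1$ has its only one at $i$, and the other bits except $l$ are switched on in random order.

The distance $D(w_j,z)$ changes by one at each step. Its mean is

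$$r-1+(j-1)\frac{L-2r}{L-2}=d+m(j-\kappa)+O(1).$$

Its variance is at most $4\min(r,j)=O(As)$, by the hypergeometric variance bound. Take $A$ large. By Chebyshev's inequality, the distance is at least $d$ at the upper end of $W$ with probability at least $3/4$. Likewise it is at most $d$ at the lower end with probability at least $3/4$; this is certain if that end is $1$. So the chain is at distance exactly $d$ for some $j\in W$ with probability at least $1/2$. Consequently

$$q_i-q_l\ge\delta:=c_1\frac{c+1}{L\sqrt s}$$

for a constant $c_1>0$. Also $q_i=O((c+1)/L)$. By Bernstein's inequality, a sample of the stated size has all its empirical frequencies within $\delta/5$ of the $q_i$, with probability $1-O(1/L)$.

Evaluate this sample. For each observed value $\tau$, score position $i$ by the fraction of the sample with $f(u)\ge\tau$ and $u_i=1$. Form the string that has ones where the score exceeds the minimum score by more than $\delta/2$. Evaluate all these strings in the second iteration. When $\tau$ is the least value observed in $B$, the scores are the empirical frequencies above, and the string formed is $z$. □

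**Corollary 1.** *Two iterations evaluate $z$ with probability $1-O(1/L)$ using*

*(a) $O(\sqrt K\,L\log L)$ strings, if $\kappa\le K$ for a given $K\in[1,d]$;*

*(b) $O(R^{3/2}\log L)$ strings, if $r\le R$ for a given $R\in[1,d/2]$.*

**Proof:** Apply lemma 2 to several values of $c$ in parallel. For (a), take $c=i^2$ and $s=c+1$ for $0\le i\le\lceil\sqrt K\rceil$. For (b), take $s=R$ and integers $c$ spaced $\lceil\sqrt R\rceil$ apart in $[d-R,d]$. □

### 4.2. Selection

**Lemma 3.** *Let $R\le d$ be a nonnegative integer, and let $n$ strings be given, one of which is within distance $R$ of $z$. One iteration of at most $n^2$ strings selects a string within distance $3R$ of $z$.*

**Proof:** Consider each pair $w,w'$ with $D(w,w')>2R$. Obtain $u$ from $w$ by flipping $d-R$ bits on which $w$ and $w'$ agree, or all such bits if there are fewer. Then $D(u,w)\le d-R$ and $D(u,w')>d+R$. Obtain $u'$ from $w'$ in the same way. Declare $w$ the loser if $f(u)\le f(u')$, and $w'$ the loser otherwise.

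If $D(w,z)\le R$, then $u\in B$ and $u'\notin B$, and symmetrically for $w'$. So a string within distance $R$ of $z$ never loses, and it defeats every string farther than $2R$ from it. Select any string that has not lost. □

### 4.3. Gauges

For the rest of this section we use parameters satisfying

$$\log^{C_0}L\le\Lambda\le L^{1/100},\qquad\Lambda^6\le k\le d/2,\qquad k^{-1/6}\le\eta\le1/\Lambda.\tag{5}$$

The constant $C_0\ge3$ is chosen in section 5. The powers of $\log L$ hidden in $\tilde O$ do not depend on it. Put

$$\sigma=\frac{\gamma k}{4L},\qquad H=\sqrt k\log L,\qquad\Delta=\eta\sqrt k=\Theta(\eta\sqrt{\sigma L}).$$

Statements about accuracy assume $k\le\kappa\le2k$. Bounds on the number of evaluations hold in any case. Whenever a prescribed choice is impossible, an arbitrary one is made.

A *probe* $\omega$ consists of independent variables $a_1,\dots,a_L,U_1,\dots,U_L$. Each $a_i$ equals $1$, $-1$ or $0$ with probabilities $\sigma/2$, $\sigma/2$ and $1-\sigma$. Each $U_i$ is uniform on $[0,1]$. For $t\in[k/2,3k]$, define two strings $u^\pm(t)$ by

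$$u_i^\pm(t)=1\iff a_i=\pm1\quad\text{or}\quad\left(a_i=0\ \text{ and }\ U_i\le\frac{t/L-\sigma/2}{1-\sigma}\right).$$

Each has independent bits with mean $t/L$, and $u^+(t)-u^-(t)=a$. We shall estimate $\langle a,\xi\rangle$ by comparing the values of $t$ at which the two strings leave $B$.

Divide $[k,2k]$ into $P$ equal *cells*, where $P$ is a power of two in $[\sqrt k,2\sqrt k)$. The *grid* of a cell with midpoint $c$ is $\{c+j\Delta:j\in\mathbb Z,\ |j\Delta|\le H\}$.

**Definition 4.** A *gauge* $g$ consists of a cell and a threshold $\tau$. Its *reading* $g(\omega)$ is obtained in two iterations. For each sign, call a pair $t<t'$ a *crossing* if $f(u^\pm(t))\ge\tau>f(u^\pm(t'))$.

1. Evaluate $u^\pm(t)$ at the ends of the grid and at every $\lceil\eta^{-1/2}\rceil$-th grid point. Take the first crossing formed by consecutive evaluated points.
2. Evaluate the grid points between these two. Take the first crossing of the form $(t^\pm,t^\pm+\Delta)$.

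The reading is $t^--t^+$, or $0$ if a required crossing does not exist. The *error* of the gauge is

$$\operatorname{err}(g)=\mathbb E\min\big(|g(\omega)-\langle a,\xi\rangle|,\,3H\big).$$

All the grids together have $\tilde O(\sqrt k/\eta)$ points. So the number of strings needed to read $n$ gauges on one common probe is

$$\tilde O\big(\min(n\eta^{-1/2},\ \sqrt k/\eta)\big).\tag{6}$$

**Lemma 4.** *One iteration of $\tilde O(\sqrt k/\eta^2)$ strings produces $\tilde O(\eta^{-2})$ gauges for each cell. Except with negligible probability, a cell containing $\kappa$ receives a gauge with error at most $4\Delta\log L$.*

**Proof:** Draw $\lceil\eta^{-1}\log^2L\rceil$ probes and evaluate their strings on all the grids. For each cell, use every value seen on its grid as a threshold.

Fix a cell containing $\kappa$. Call a probe *regular* if, for both signs and all $t,t'$ in this grid,

$$|\langle u^\pm(t),\xi\rangle-t|\le H/2,\qquad|\langle u^\pm(t)-u^\pm(t'),\xi\rangle-(t-t')|\le\Delta.$$

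These are centred sums of independent bounded terms, with variances $O(k)$ and $O(H)$ respectively. By (5), $\Delta^2/H\ge k^{1/6}/\log L\ge\log^2L$. Bernstein's inequality shows that irregularity has negligible probability. For a regular probe, (4) shows that the strings at the lower end of the grid are in $B$ and those at the upper end are not.

Let $Y(\omega)$ be the least fitness among the strings of $\omega$ on this grid that lie in $B$, or $\infty$ if there are none. Let $\tau$ be the least value of $Y$ over the probes drawn. Except with negligible probability, $\tau$ is finite and a fresh probe satisfies $\Pr(Y<\tau)\le\eta$. Indeed, the latter fails with probability at most $(1-\eta)^{\eta^{-1}\log^2L}$.

Consider a regular probe with $Y\ge\tau$. Its grid strings satisfy $f\ge\tau$ exactly when they lie in $B$. Both searches therefore succeed, and

$$\kappa-2\Delta<\langle u^\pm(t^\pm),\xi\rangle\le\kappa.$$

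Subtract these two relations, and use $u^+(t^+)=u^-(t^+)+a$ and regularity. This gives $|g(\omega)-\langle a,\xi\rangle|\le3\Delta$. Hence $\operatorname{err}(g)\le3\Delta+3H(\eta+L^{-\omega(1)})\le4\Delta\log L$. □

For independent probes $\omega_1,\dots,\omega_b$ with vectors $a^1,\dots,a^b$, and for $v\in\mathbb R^L$, write

$$\|v\|_{\rm emp}=\frac1b\sum_j|\langle a^j,v\rangle|,\qquad\hat e(g,v)=\frac1b\sum_j|g(\omega_j)-\langle a^j,v\rangle|.$$

The next lemma collects standard estimates. The argument for (8) is the one used for Gaussian vectors in [18].

**Lemma 5.** *Let $b\ge\eta L/\sqrt k$, and fix a list of gauges before the probes are drawn. Suppose $b$ and the length of the list are polynomially bounded in $L$. With probability $1-O(\log^{-3}L)$, all listed $g$ and all $v\in\mathbb R^L$ satisfy*

$$\hat e(g,\xi)\le2\operatorname{err}(g)+\Delta,\qquad\operatorname{err}(g)\le2\hat e(g,\xi)+\Delta,\tag{7}$$

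$$\big|\,\|v\|_{\rm emp}-\mathbb E|\langle a,v\rangle|\,\big|\le\sqrt{\sigma/b}\,(\log L)^4\,\|v\|_1.\tag{8}$$

*Moreover, every $v$ satisfies*

$$\mathbb E|\langle a,v\rangle|\le\sqrt\sigma\,\|v\|_2\le\max\big(2\,\mathbb E|\langle a,v\rangle|,\ \|v\|_\infty\big).\tag{9}$$

**Proof:** Except with negligible probability, $|\langle a^j,\xi\rangle|\le H$ for all $j$. Since $|g|\le2H$, truncation at $3H$ then changes no term of $\hat e(g,\xi)$. Chernoff's bounds for variables in $[0,3H]$ give (7), with failure probability $\exp(-\Omega(b\Delta/H))$ for each gauge. This is negligible because $b\eta\ge L^{1/6}$.

Let $\varepsilon_j$ be independent random signs. Symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{\|v\|_1\le1}\big|\,\|v\|_{\rm emp}-\mathbb E|\langle a,v\rangle|\,\big|\le\frac4b\,\mathbb E\Big\|\sum_j\varepsilon_ja^j\Big\|_\infty.$$

Since $\sigma b\ge\gamma\Delta/4\ge\log L$, Bernstein's inequality bounds the right side by $O(\sqrt{\sigma\log L/b})$. Markov's inequality gives (8).

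Finally, $X=\langle a,v\rangle$ has variance $V=\sigma\|v\|_2^2$, which gives the first part of (9). If $V\ge\|v\|_\infty^2>0$, then $\mathbb EX^4\le3V^2+V\|v\|_\infty^2\le4V^2$. Hölder's inequality then gives $\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt V/2$. □

### 4.4. Elimination

We now shorten the list of gauges. If two nearby gauges give very different readings, one fitness comparison eliminates one of them. If their readings are similar, either can stand in for the other. Put

$$T=\log\frac{\log L}{\log\Lambda}.$$

**Lemma 6.** *In $O(T)$ iterations of $\tilde O(L)$ strings, one can divide $[k,2k]$ into at most $\Lambda\eta^{-5/2}$ equal parts and assign a gauge to each part. With probability $1-O(\log^{-2}L)$, some part within distance $\sqrt k$ of $\kappa$ has a gauge with error $\tilde O(\Delta)$.*

**Proof:** Apply lemma 4. Repeat gauges so that every cell has the same number of them, a power of two. Divide each cell equally among its gauges. There are now $\tilde O(\sqrt k/\eta^2)=\tilde O(L^{5/6})$ parts.

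Call the part holding the accurate gauge of lemma 4 the *right part*. When parts are merged, the name passes to the part containing it. The right part is always within $\sqrt k$ of $\kappa$. We maintain a known bound $e\ge\Delta$ on the error of its gauge $g^*$, starting with $e=4\Delta\log L$.

Put $n_*=\eta^{-5/2}$. While the number $n$ of parts exceeds $\Lambda n_*$, perform the following step.

*The step.* Let $n'$ be the least power of two with $n'\ge n^{9/10}n_*^{1/10}$. Merge consecutive parts into $n'$ equal new parts. Put

$$b=\left\lceil L\max\left(\frac{\sqrt\eta}{n},\frac\eta{\sqrt k}\right)\right\rceil,\qquad h=\frac k{n'}+H,\qquad G=\frac{2h}\sigma.$$

Read all the gauges on $b$ common fresh probes. By (6) this takes $\tilde O(L)$ strings. Define the compact convex sets

$$V(g)=\{v\in\mathcal C:\hat e(g,v)\le3e\},$$

and discard the gauges for which $V(g)$ is empty.

Two remaining gauges $g,g'$ in the same new part fight a *duel* if the $\ell_1$ distance between $V(g)$ and $V(g')$ exceeds $2G$. By the separation theorem, there are then $w\in[-1,1]^L$ and $\beta$ such that

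$$\langle w,v\rangle\le\beta-G\ \text{ on }V(g),\qquad\langle w,v\rangle\ge\beta+G\ \text{ on }V(g').$$

Necessarily $|\beta|\le L/\gamma$. Let $\hat\kappa$ be the midpoint of the new part. Draw strings $y^+$ and $y^-$ with independent bits satisfying

$$\Pr(y_i^\pm=1)=\frac{\hat\kappa}L\pm\sigma\left(w_i-\frac\beta L\right).$$

These numbers lie in $[k/(2L),5k/(2L)]\subset[0,1]$. Declare $g$ the loser if $f(y^+)\le f(y^-)$, and $g'$ the loser otherwise. Each new part keeps one remaining gauge that has lost no duel. All the duels fit into one iteration, since there are at most $n^2/n'\le n^{11/10}=\tilde O(L^{11/12})$ of them.

*The accurate gauge wins its duels.* Assume (7) and (8). Then $\xi\in V(g^*)$. In the right part $|\hat\kappa-\kappa|\le h$, and

$$\mathbb E\langle y^\pm,\xi\rangle=\hat\kappa\pm\sigma(\langle w,\xi\rangle-\beta).$$

If $g^*=g$, these means are at most $\kappa-H$ for $y^+$ and at least $\kappa+H$ for $y^-$. The variances are $O(k)$. By Bernstein's inequality and (4), $y^+\in B$ and $y^-\notin B$ except with negligible probability, so $g^*$ wins. The case $g^*=g'$ is symmetric.

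*The retained gauge is accurate.* The gauge $g$ retained in the right part has therefore fought no duel with $g^*$. So there are $v\in V(g^*)$ and $v'\in V(g)$ with $\|v-v'\|_1\le2G$. As both lie in $\mathcal C$, we also have $\|v-v'\|_2^2=O(G)$. Now

$$G=\tilde O\big(L/n'+L/\sqrt k\big).$$

Since $n'\ge n_*\ge\eta^{-2}$ and $k^{-1/2}\le\eta^3$, this gives $G=\tilde O(\eta^2L)$. The choice of $b$ gives

$$\eta\sqrt{bL}\ge\max\left(\frac L{\sqrt{nn_*}},\ \frac{\eta^{3/2}L}{k^{1/4}}\right)\ge\max\left(\frac L{n'},\ \frac L{\sqrt k}\right),$$

so also $G=\tilde O(\eta\sqrt{bL})$. By (8) and (9),

$$\|v-v'\|_{\rm emp}=\tilde O\big(\sqrt{\sigma G}+G\sqrt{\sigma/b}\big)=\tilde O(\Delta).$$

Since $v$ and $\xi$ both lie in $V(g^*)$, we have $\|v-\xi\|_{\rm emp}\le6e$. Hence $\hat e(g,\xi)\le9e+\tilde O(\Delta)$, and (7) gives

$$\operatorname{err}(g)\le18e+\tilde O(\Delta).\tag{10}$$

The right side is the next value of $e$. Its additive term can be taken to be the same in every step.

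*The number of steps.* While $n>\Lambda n_*$, we have $n'/n_*\le2(n/n_*)^{9/10}\le(n/n_*)^{19/20}$. There are thus $O(T)=O(\log\log L)$ steps, each of three iterations. By (10), the final error is $18^{O(\log\log L)}\tilde O(\Delta)=\tilde O(\Delta)$. The failure probabilities sum to $O(\log^{-2}L)$. □

### 4.5. Refinement

**Lemma 7.** *Let a gauge $g$ with error $\tilde O(\Delta)$ be given. Let a string $y$ and a number $R\in[\eta^2L,L]$ be given, with $|y|\le d$ and $D(y,z)\le R$. Two iterations of $\tilde O(R^2/(\eta^{5/2}L))$ strings produce a string within distance $\tilde O(\eta^2L)$ of $z$, with probability $1-O(\log^{-3}L)$.*

**Proof:** Define $\xi(y)$ from $y$ as $\xi$ was defined from $z$. The two normalizing factors are at least $\gamma$ and differ by at most $2R/L$. Hence $\|\xi-\xi(y)\|_1\le4R/\gamma^2$.

Read $g$ on $b=\lceil R^2/(\eta^2L)\rceil$ fresh probes. Lemma 5 applies because $b\ge\eta^2L$. Let $\hat\xi$ minimize $\hat e(g,\cdot)$ over the points of $\mathcal C$ within $\ell_1$ distance $4R/\gamma^2$ of $\xi(y)$. Put $v=\hat\xi-\xi$.

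By (7), $\|v\|_{\rm emp}\le2\hat e(g,\xi)=\tilde O(\Delta)$. Also $\sqrt{\sigma/b}\,\|v\|_1=O(\Delta)$ and $\|v\|_\infty\le2/\gamma$. So (8) and (9) give $\sqrt\sigma\|v\|_2=\tilde O(\Delta)$, that is, $\|v\|_2^2=\tilde O(\eta^2L)$.

Return the string that has ones where $\hat\xi_i<0$. Since $|\xi_i|\ge1$, it differs from $z$ in at most $\|v\|_2^2$ positions. □

## 5. Population Size and ϵ-Optimal Stopping Time

Choose $C_0$ so large that the distance bound of lemma 7, for the gauges supplied by lemma 6, is at most $\eta^2L\Lambda/3$. Refining several gauges, one of which is accurate, and then applying lemma 3 gives a string within distance $\eta^2L\Lambda$ of $z$. We call this *refining and selecting*.

**The scheme:**

1. Take the fittest initial string as the reference string. Apply corollary 1(a) with $K=2\Lambda^6$.
2. In parallel for all $k\in\{d/2,d/4,\dots\}$ with $k\ge\Lambda^6$, apply lemma 6 with $\eta=1/\Lambda$. Refine all the resulting gauges with $y=0$ and $R=d$, and select one string $y_0$ from all the results.
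3. Take $y_0$ as the new reference string and put $k=d/2$. Let $\eta_0=1/\Lambda$ and $\eta_{i+1}=\max(\eta_i^{6/5},k^{-1/6})$. Let $\ell$ be the first index with $\eta_\ell=k^{-1/6}$. Apply lemma 6 for $\eta_1,\dots,\eta_\ell$ in parallel.
4. Put $R_i=\eta_i^2L\Lambda$. For $i=0,\dots,\ell-1$, consider the values of $\kappa$ compatible with $\big|r-|y_i|\big|\le R_i$. From the list for $\eta_{i+1}$, take the gauges whose parts are within $\sqrt k$ of such a value. Refine them with $y=y_i$ and $R=R_i$, and select $y_{i+1}$.
5. Take $y_\ell$ as the reference string. Apply corollary 1(b) with $R=R_\ell$.

**Note:** Step 3 prepares the gauges for all accuracies at once. Running a new elimination for each accuracy in turn would only give a bound of order $T^2$.

**Theorem 3.** *Let $\log^{C_0}L\le\Lambda\le L^{1/100}$. The scheme uses $O(T)$ iterations of $\tilde O(L\Lambda^6)$ strings. For every optimistic function and every permitted initial population, it evaluates $z$ with probability $1-o(1)$.*

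**Proof:** We have $\ell=O(T)$. Steps 2 and 3 take $O(T)$ iterations. Steps 1 and 5, and each pass of step 4, take a bounded number.

*Correctness.* If $\kappa\le2\Lambda^6$, step 1 succeeds. Otherwise some $k$ in step 2 satisfies $k\le\kappa\le2k$, and so $D(y_0,z)\le L/\Lambda=R_0$. For the new reference string, $d-L/\Lambda\le\kappa\le d$, so $k=d/2$ is valid in step 3.

If $D(y_i,z)\le R_i$, the accurate gauge for $\eta_{i+1}$ is among those taken in step 4. Also $|y_i|\le2L/\Lambda\le d$. Refining and selecting therefore gives $D(y_{i+1},z)\le R_{i+1}$. Finally $R_\ell=O(L^{2/3}\Lambda)$ is at most $d/2$, so step 5 evaluates $z$. We have relied on $O(\log\log L)$ events, each of which fails with probability $O(\log^{-2}L)$.

*Population size.* Step 1 uses $\tilde O(L\Lambda^3)$ strings. The eliminations of steps 2 and 3 use $\tilde O(L)$ strings per iteration. Step 2 refines $\tilde O(\Lambda^{7/2})$ gauges with $\tilde O(L\Lambda^{5/2})$ strings each, for a total of $\tilde O(L\Lambda^6)$.

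Consider pass $i$ of step 4, and write $\eta=\eta_{i+1}$. As a function of $r\in[0,d]$, $\kappa$ has Lipschitz constant at most $\gamma^{-2}$. Also $R_i\ge\sqrt k$. So the parts taken all meet an interval of length $O(R_i)$, and their number is

$$O\big(1+\Lambda\eta^{-5/2}R_i/L\big)=O\big(\Lambda^2\eta_i^2\eta^{-5/2}\big).$$

By lemma 7 and the inequality $\eta^5\ge\eta_i^6$, the number of strings needed to refine them is

$$\tilde O\big(\Lambda^2\eta_i^2\eta^{-5/2}\cdot L\Lambda^2\eta_i^4\eta^{-5/2}\big)=\tilde O(L\Lambda^4).$$

Each selection has $\tilde O(\Lambda^{7/2})$ or $O(\Lambda^2\eta^{-5/6})$ candidates. Both numbers are less than $\sqrt L$, so a selection uses at most $L$ strings. Step 5 uses $\tilde O(R_\ell^{3/2})=\tilde O(L\Lambda^{3/2})$ strings. □

**Proof of theorem 1:** Enlarge $C_0$ so that the population in theorem 3 is at most $L\Lambda^7$, and put $C=7C_0$. Since $f$ is positive, evaluating $z$ with probability at least $1-\epsilon$ gives an ϵ-optimal stopping time.

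(a) For the upper bound, apply theorem 3 with $\Lambda=\min((M/L)^{1/7},L^{1/100})$. For the lower bound, theorem 2 shows that $N=\max(2,N^*(M))$ satisfies

$$3^{N-1}>\frac{\log(L/\log^2L)}{\log(2\lambda\log L)}.\tag{11}$$

Here $\lambda=M/L$ and $2\lambda\log L\le\lambda^2$. So $N^*(M)\ge\log_3(\log L/\log(M/L))-O(1)$. Together with $N^*(M)\ge1$, this gives the claim.

(b) The lower bound follows from lemma 1 and (11). The upper bound follows from (a) and (1) with $M'=\lceil L\log^CL\rceil$.

(c) Apply theorem 2 with $N=2$, and corollary 1(a) with $K=d$. □

**Remarks:**

1. For $M=L^{1+\delta}$ with fixed $\delta>0$ and large $L$, the least stopping time is $\Theta(\log(2+1/\delta))$. No fixed number of iterations suffices when $M=L^{1+o(1)}$.
2. Unlike $MN_{op}$, the product $MN^*(M)$ depends strongly on $M$. It is $\tilde O(L)$ for $M\le L\log^CL$, while reducing the stopping time from order $\log\log L$ to two multiplies it by $L^{1/2-o(1)}$.
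3. The scheme uses fitness values only through comparisons, whereas the lower bounds allow any use of them. Its separation and minimization steps are linear programs of polynomial size.

## 6. Conclusions and Discussion

We have studied the least ϵ-optimal stopping time under the optimistic assumption, for a known radius $d=\lfloor\theta L\rfloor$ and a start inside the ball. It has been determined up to a constant factor for $M\ge L\log^CL$, and up to a polylogarithmic factor for smaller $M$. The assumption does not force the exponential size of $N_{op}$, since a single level set that is a ball locates the optimum in nearly linearly many evaluations. It does force order $\log\log L$ iterations at that cost, whatever operators are used.

The lower bounds apply to every genetic algorithm. The upper bound uses specially designed operators and memory beyond the current population, and it makes no claim about the standard EGA. The constant $C$ obtained here is large, so the result is asymptotic.

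Two questions are left open. The first is whether $O(L)$ evaluations suffice when the number of iterations is unrestricted. The second is whether the same trade-off holds when $d$ is unknown.
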